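# Logarithmic and $n^{1/5}$ Backoffs for Energy Harvesting AWGN Channels with Infinite Buffer at Exponentially Small Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian channel whose transmitter stores i.i.d. harvested energy of finite mean in an infinite buffer. The error probability is $e^{-nE(R)}$, where $E$ is the reliability function and $R$ lies between the critical rate and capacity. Outside the straight segments of $E$, and apart from finitely many rates, the logarithm of the maximal code size is $nR+O(\log n)$. Inside a straight segment it is at most $nR-cn^{1/5}$. Under a nondegeneracy condition, which on-off harvesting always satisfies, the order $n^{1/5}$ is attained, and it falls to $O(\log^2 n)$ if the transmitter knows the harvest in advance. For on-off harvesting at high SNR, one such segment covers almost all rates below capacity.

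## I. Introduction

Capacity describes communication without a deadline. With a deadline, one needs the relation between the codeword length $n$, the number of messages $M$ and the error probability $\varepsilon$. It is usually studied either at fixed $\varepsilon$ or with $\varepsilon$ exponentially small in $n$. The second regime describes links that must be very reliable.

Expansions at fixed $\varepsilon$ go back to Strassen [1] and were developed by Polyanskiy, Poor and Verdú [2]. In the exponential regime, Shannon [3] determined the optimal error probability of the additive white Gaussian noise (AWGN) channel above the critical rate, up to a constant factor. It equals $e^{-nE(R)}$ times a power of $n$. Gallager [4] gave a general treatment of the exponent. Polynomial prefactors in the converse were obtained for wider classes of channels by Altuğ and Wagner [5] and Nakiboğlu [6].

A sensor that lives on harvested energy cannot spend energy before it arrives, and does not know how much will arrive. With an infinite buffer, neither restriction affects capacity [7], [8]. One therefore asks what they cost at finite $n$.

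At fixed $\varepsilon$, Fong, Tan and Yang [9] showed that save-and-transmit loses $O(\sqrt{n\log n})$ nats. Shenoy and Sharma [10] reduced this to $O(\sqrt n(\log n)^a)$ for every $a>0$, using Kolmogorov's inequality. The order $\sqrt n$ was then established in [11], [12], with further achievability bounds in [13] and moderate deviation bounds in [12]. These schemes count an energy shortage as an error, or tolerate a limited number of missed symbols. When $\varepsilon$ is exponentially small, long shortages cannot be ignored, and the code has to work through them.

In this paper we treat the exponential regime above the critical rate. The exponent $E(R)$ comes from combining the classical Gaussian bounds with a tilt of the harvest. Our main subject is the next term, the backoff of $\log M$ from $nR$ at error probability $e^{-nE(R)}$. Outside the straight segments of $E$ it is logarithmic, with finitely many exceptional rates. On a nondegenerate segment it has order exactly $n^{1/5}$. The optimal error probability at rate $R$ is then $\exp(-nE(R)+\Theta(n^{1/5}))$, so there is no polynomial prefactor, although noise and harvest are both memoryless. The cause is ignorance of the future harvest: advance knowledge leaves the exponent unchanged but reduces the backoff to $O(\log^2n)$. Such segments occur over whole intervals of rates, for example for on-off harvesting at high SNR.

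Several of our tools are known. The energy-tilted random coding bound is Gallager's [4], and Lemma 3 follows the Berry–Esseen argument of [5], [6]. Buffer-dependent power control, its inverse-square cost and exponential potentials appear in [14]–[16]. Our decoder mixes over switching patterns, as in universal source coding [17]. Nondecreasing offline power profiles appear in [18].

Section II gives the model and the main theorem. Sections III and IV prove achievability and the converse. Section V shows which harvest laws give which behavior, and Section VI concludes.

## II. Preliminaries

Logarithms are natural. The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line. Throughout, $n$ is large.

### A. AWGN without energy harvesting

The output is $W_k=X_k+\zeta_k$, with $\zeta_k$ i.i.d. standard normal. Write $\mathsf W(w|x)$ for the transition density. For $\rho\ge0$ and $s\ge1$, define

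$$\theta=\frac{\rho}{2(s+\rho)},\qquad h=\frac{1+\rho}{2}\log\frac{s+\rho}{1+\rho}-\frac12\log s,$$

$$p=\frac{(s-1)(s+\rho)}{s},\qquad r=\frac12\log\frac{s+\rho}{1+\rho}.$$

We think of $\theta$ as a price of energy, $p$ as a power and $r$ as a rate. Differentiation gives

$$\partial_sh=-p\,\partial_s\theta,\qquad \partial_\rho h+p\,\partial_\rho\theta=r,\qquad \partial_\rho^2h=-\frac{(s-1)^2}{2(s+\rho)^2(1+\rho)}.\tag{1}$$

Let $\mathsf Q=\mathcal N(0;s)$ and $\mathsf V(\cdot|x)=\mathcal N\big(\frac{sx}{s+\rho};\frac{s(1+\rho)}{s+\rho}\big)$. Completing the square shows that

$$\mathsf W(w|x)=\mathsf V(w|x)\left(\frac{\mathsf V(w|x)}{\mathsf Q(w)}\right)^{\rho}e^{-h-\theta x^2}.\tag{2}$$

With input $\mathcal N(0;p)$, the channel $\mathsf V$ has output law $\mathsf Q$ and mutual information $r$.

### B. AWGN with energy harvesting

The harvested energies $Y_k\ge0$ are i.i.d. with mean $P\in(0,\infty)$. No higher moment is assumed. The buffer is infinite, starts empty and follows the harvest-use-store rule, so that

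$$B_k=\sum_{j\le k}(Y_j-X_j^2)\ge0,\qquad 1\le k\le n.$$

The input $X_k$ is a function of a uniform message and $Y_1,\dots,Y_k$. The receiver sees only $W_1,\dots,W_n$, and there is no feedback. Let $\varepsilon^*(n,M)$ be the least average error probability with $M$ messages. Let $M^*(n,\varepsilon)$ be the largest $M$ with $\varepsilon^*(n,M)\le\varepsilon$. The capacity is $C=\frac12\log(1+P)$.

Put $\psi(\theta)=-\log\mathbb E e^{-\theta Y}$ and

$$F(\rho,s)=h+\psi(\theta),\qquad G(\rho)=\min_{s\ge1}F(\rho,s),\qquad E(R)=\max_{\rho\ge0}\,[G(\rho)-\rho R].\tag{3}$$

For $\rho>0$ we call the minimizers of $F(\rho,\cdot)$ *phases*. By (1), $\partial_sF$ has the sign of $p-\psi'(\theta)$. Hence every phase lies in $(1,1+P]$ and satisfies

$$p=\psi'(\theta),\qquad \partial_\rho F=r.\tag{4}$$

The function $F$ is strictly concave in $\rho$, and so is $G$. Also $G\le\psi(1/2)$. By Danskin's theorem [19], the right and left derivatives of $G$ are the least and greatest values of $\partial_\rho F$ over the minimizers. In particular $G'(0+)=C$.

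Thus each $R\in(0,C)$ has a unique maximizer $\rho=\rho(R)>0$ in (3). If $s_1\le s_2$ are its smallest and largest phases, with rates $r_1\le r_2$, then $r_1\le R\le r_2$. The critical rate is $R_{cr}=G'(1-)<C$, and $\rho(R)<1$ exactly when $R>R_{cr}$.

We use the following terms.

- A phase is *simple* if $\partial_s^2F>0$ there.
- A rate $R$ is *regular* if $\rho(R)$ has only one phase and that phase is simple.
- If $s_1<s_2$, then $E$ is linear on $[r_1,r_2]$, and we call this interval a *segment*. It is *simple* if there are exactly two phases and both are simple.

**Theorem 1.** *Let the harvest be i.i.d. with mean $P\in(0,\infty)$. Fix $R\in(R_{cr},C)$ and put $\varepsilon_n=e^{-nE(R)}$.*

1. *We have $nR-o(n)\le\log M^*(n,\varepsilon_n)\le nR+O(\log n)$. Thus $E$ is the reliability function at these rates.*
2. *If $R$ is regular, then $\log M^*(n,\varepsilon_n)=nR+O(\log n)$.*
3. *If $R$ is interior to a segment, then $\log M^*(n,\varepsilon_n)\le nR-cn^{1/5}$. If the segment is simple, then*
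$$\log M^*(n,\varepsilon_n)=nR-\Theta(n^{1/5}).$$
4. *If $R$ is interior to a simple segment and the transmitter knows $Y_1,\dots,Y_n$ in advance, then $\log M^*(n,\varepsilon_n)=nR+O(\log^2n)$.*

*The upper bounds hold even if the receiver is told the harvest.*

The next result shows when each case applies.

**Proposition 1.**

1. *For every harvest law, all but finitely many rates in $(0,C)$ are regular or interior to a segment. For constant or gamma distributed harvests, all rates are regular.*
2. *If $Y$ takes two values, one of which is $0$ (on-off harvesting), then every segment is simple.*
3. *Let $Y=PY_0$, where $Y_0$ has a fixed law with mean $1$. Suppose that $Pr(Y_0=0)=e^{-\ell}\in(0,1)$ and $\mathbb E[Y_0^{-\delta};Y_0>0]<\infty$ for some $\delta>0$. Fix $x\in(0,1)$. For large $P$, the rate $xC$ exceeds $R_{cr}$ and is interior to a simple segment. As $P\to\infty$, the endpoints of this segment are $o(C)$ and $(1-o(1))C$, and $E(xC)\to(1-x)\ell$.*

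For instance, let $Y$ be $0$ or $200$ with equal probability. Numerically, there is a segment with $\rho\approx0.32$ running from nearly $0$ to about $2.07$ nats, while $C\approx2.31$.

Here is a heuristic for the exponent $1/5$. On a segment, the likeliest cause of error is a weak harvest that recovers at a particular time. Moving the recovery by $d$ slots makes this cause less likely by a factor of about $e^{-d^2/n}$. So the transmitter faces a dangerous window of some length $d$. If it holds energy $b$ when the harvest recovers, it loses order $b$ nats, because the energy was worth more earlier. If it holds less than $b$ throughout the window, its power must fluctuate, and it loses order $d/b^2$. Balancing $b$, $d/b^2$ and $d^2/n$ gives $b=n^{1/5}$.

We prove the theorem by bounding $\varepsilon^*(n,M)$ in terms of $M^\rho e^{-nG(\rho)}$. The bounds are (14)–(16), (19) and (20). They imply the theorem because $E(R)=G(\rho)-\rho R$ and $\varepsilon^*(n,M)$ is nondecreasing in $M$.

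## III. Proof of Theorem 1: Achievability

Fix $\rho=\rho(R)\in(0,1)$ and write $G=G(\rho)$. Since $\partial_sp>0$, we may use the *amplitude* $a=\sqrt p\ge0$ as the parameter in place of $s$. Then $\theta,h,r,F,\mathsf V,\mathsf Q$ are smooth in $a$. Fix $\bar a$ larger than all phases, with $h(\bar a)\ge G+2$.

The encoder will scale a Gaussian codeword by an amplitude that depends on the stored energy. The decoder does not know the amplitudes, and will average over coarse descriptions of them.

### A. A One-Slot Estimate

Let $f_a(\xi,w)=\mathsf V_a(w|a\xi)/\mathsf Q_a(w)$. For standard normal $\xi$, we have $\mathbb Ef_a(\xi,w)=1$ for every $w$.

Call $\xi$ *large* if $\xi^2>2\log n$. This has probability at most $1/n$. To *send $\xi$ at amplitude $a$* means to transmit $X=a\xi$, or $X=0$ if $\xi$ is large. Define the score $\bar f_a=f_a$, except that $\bar f_a=1$ for large $\xi$. Then

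$$\mathbb E\bar f_a(\xi,w)\le1+1/n.\tag{5}$$

Let $\Lambda$ be a constant multiple of $\log n$ such that $2\bar a^2\log n\le\Lambda/2$ and $e^{-\theta(\bar a)\Lambda/4}\le1/n$. Put $Z=\min(Y,\Lambda/2)-X^2$, so that $|Z|\le\Lambda/2$. Finally, put $D(a)=\psi'(\theta(a))-a^2$, which vanishes at the phases.

**Lemma 1.** *There are constants $K_0$ and $0<c_0\le\min(\theta(\bar a)/2,\rho,1-\rho)$ with the following property. Let a standard normal $\xi$ be sent at amplitude $a\in[0,\bar a]$. If $\hat a\in[0,\bar a]$ and $|a-\hat a|,|\eta|,|u|\le c_0$, then*

$$\log\mathbb E\big[\bar f_{\hat a}(\xi,W)^{-\rho-\eta}e^{-(\theta(a)+u)Z}\big]\le-F(a)-\eta r(a)-uD(a)+K_0\big(\eta^2+u^2+(a-\hat a)^2+\tfrac1n\big).$$

*If $a=\bar a$, then also $\log\mathbb E[\bar f_{\bar a}(\xi,W)^{-\rho-\eta}]\le-G-1-\eta r(\bar a)$.*

*Proof.* First remove the truncations of $\xi$ and $Y$. By (2), the first expectation equals

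$$e^{-F(a)}\,\tilde{\mathbb E}\big[f_a^{\rho}f_{\hat a}^{-\rho-\eta}e^{-u(Y-a^2\xi^2)}\big].$$

Under $\tilde{\mathbb E}$, $\xi$ is standard normal, $W\sim\mathsf V_a(\cdot|a\xi)$, and $Y$ is independent of them, with its law tilted by $e^{-\theta(a)Y}$.

The pair $(\xi,W)$ is Gaussian, $\log f_a$ is quadratic in it, and $\theta(a)\ge\theta(\bar a)>0$. So the last factor is finite and smooth near $(\hat a,\eta,u)=(a,0,0)$, uniformly in $a$. At that point it equals $1$. Its derivatives in $\eta$ and $u$ there are $-r(a)$ and $-D(a)$. Its derivative in $\hat a$ is $-\rho\int\mathsf Q_a(w)\,\partial_a\mathbb Ef_a(\xi,w)\,dw=0$. Taylor's theorem gives the bound.

Now restore the truncations. Large symbols contribute at most $1/n$. For $t\ge\theta(\bar a)/2$ we have $\mathbb Ee^{-t\min(Y,\Lambda/2)}\le\mathbb Ee^{-tY}+1/n$. The untruncated expectation is bounded away from $0$, so its logarithm increases by $O(1/n)$.

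For the last claim, (2) gives $\mathbb Ef_{\bar a}^{-\rho}\le e^{-h(\bar a)}\le e^{-G-2}$ without truncation. Now use continuity in $\eta$. ∎

### B. The Amplitude Grid

Choose one phase $a_1$, or two phases $a_1<a_2$, and a number $g\le G$, such that

$$F(a)\ge g+c\min_i(a-a_i)^2\qquad(0\le a\le\bar a).\tag{6}$$

For a regular rate or a simple segment, take all the phases and $g=G$. For an arbitrary rate, take any one phase and $g=G-\delta$, with any $\delta>0$. In this section, $\theta_i=\theta(a_i)$ and $r_i=r(a_i)$.

With one phase there is one *well*, $[0,\bar a]$. With two phases, split this interval into two wells at $(a_1+a_2)/2$, and count the common endpoint in the first.

Let $\beta\in[1/2,1)$. The grid of *depth* $m$ in well $i$ consists of the points

$$a_i+\beta^l(a'-a_i),\qquad 0\le l\le m,$$

where $a'$ is either endpoint of the well. Such a point $a$ has *index* $l$ and *scale* $\gamma(a)=\beta^l$. An *edge* $e$ joins adjacent grid points, and $\gamma_e$ is the larger of their scales.

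The following constants do not depend on $\beta$ or $m$. In well $i$ we have $|a-a_i|+|D(a)|\le K\gamma(a)$. By (6), $F(a)\ge g+3c_1\gamma(a)^2$ for some $c_1\in(0,1/3]$. The change $|\Delta\theta_e|$ of the price along an edge is at most $K_1(1-\beta)\gamma_e$, except on the edge containing $a_i$, where it is at most $K_1\gamma_e$.

Put $u(a)=8K_1\gamma(a)$ at the two points of index $m$, and $u(a)=8K_1(1-\beta)\gamma(a)$ elsewhere. For every edge $e$ at $a$,

$$|\Delta\theta_e|\le u(a)/4,\qquad u(a)\ge4K_1(1-\beta)\gamma_e.\tag{7}$$

Fix $\beta$ so close to $1$ that $u\le c_0$ and $u|D|+K_0u^2\le c_1\gamma^2$ at all points of index less than $m$. Then fix $m_0\ge2$ with $8K_1\beta^{m_0}\le c_0$. We use only depths $m\ge m_0$.

For a grid point $a$ in a well of depth $m$, and for $|t-\theta(a)|\le u(a)$, Lemma 1 now gives

$$\log\mathbb E\big[\bar f_{\hat a}^{-\rho-\eta}e^{-tZ}\big]\le-g-\eta r(a)-2c_1\gamma(a)^2+K_0(a-\hat a)^2+K\big(\eta^2+\beta^{2m}+\tfrac1n\big).\tag{8}$$

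This also holds for $t=0$ when $a=\hat a=\bar a$.

### C. Codebook Generation and Encoding

Generate i.i.d. standard normal symbols $\xi_k(\mu)$, for $1\le k\le n$ and messages $1\le\mu\le M$.

Let $b(\gamma)=\Lambda+1/\gamma$, and let $A\ge1$ be a constant to be fixed later. The encoder keeps three kinds of energy account.

- Each edge $e$ has a *cell* of size $b_e=Ab(\gamma_e)$. It is full if $e$ lies below the current amplitude, and empty otherwise.
- Each well has a *reserve* $H_i$.
- There is a *balance* $z$, which may be negative.

Each well also has a fixed *schedule*, which is a list of *stages*. A stage has a depth $m$ and a length $N$ with

$$N\beta^{2m}\ge1+\Lambda\beta^m.\tag{9}$$

Consecutive depths differ by one. The length of a stage counts only slots whose amplitude lies in that well. Let $\Sigma$ be the sum of $N\beta^{2m}$ over all stages of all schedules.

Initially $a=0$, $H_i=0$ and $z=-\Lambda$. In slot $k$, with $a$ in well $i$ of current depth $m$, the encoder does the following.

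1. **Send.** It sends $\xi_k(\mu)$ at amplitude $a$. It adds $Z+v$ to $z$ and subtracts $v$ from $H_i$. The transfer $v$ is constant during the stage, and is chosen so that $H_i=9Ab(\beta^m)$ at the end of the stage.
2. **Switch.** If $z\ge b_e$ for the edge $e$ just above $a$, it fills that cell from $z$ and moves up across $e$. If $z\le-b_e$ for the edge $e$ just below $a$, it empties that cell into $z$ and moves down.
3. **Regrid.** If the stage has ended and another follows, it changes the depth of well $i$. If the amplitude is now in well $i$ with index at least $m-1$, it sets $z=0$. If its grid point has been deleted, it moves to the neighbor of index $m-1$. The reserve $H_i$ absorbs all changes in $z$ and in the full cells, so the total of the accounts is unchanged.

A regrid replaces three edges by one, or one by three. It moves at most four cells, each of size at most $2Ab(\beta^m)$, and a balance of absolute value at most $Ab(\beta^m)$. Hence $0\le H_i\le18Ab(\beta^m)$ afterwards. By (9), $|v|\le KA\beta^m$ in every stage. So $|Z+v|\le\Lambda$, and $|z|\le\Lambda$ just after a switch.

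By induction, at the start of each slot the balance lies strictly between the thresholds of step 2 (there is only one threshold at $0$ and at $\bar a$). Also,

$$\text{stored energy}\ \ge\ \Lambda+z+\sum_{e\text{ below }a}b_e+\sum_iH_i .$$

If $a>0$, the right side exceeds $\Lambda\ge X^2$. If $a=0$, nothing is spent. The energy constraints therefore always hold.

### D. Decoder Design

Let the amplitudes used in the $n$ slots change $n_c$ times, dividing the block into *epochs* $j=0,\dots,n_c$. Epoch $j$ starts in slot $T_j$ and has amplitude $\alpha_j$ of scale $\gamma_j$. Between two slots the index changes by at most two. So $\gamma_j/\gamma_{j-1}\in[1/4,4]$, and given $\alpha_{j-1}$ there are at most $20$ possible values of $\alpha_j$.

Describing each $T_j$ exactly would be too expensive, so we round it. For a small constant $\kappa<1/16$, put

$$L_j=\lceil\kappa/\gamma_j^2\rceil,\qquad \bar T_j=L_j\lceil T_j/L_j\rceil .$$

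The *record* is $\omega=(\alpha_j,\bar T_j)_{j\le n_c}$. It determines the estimates $\hat a_k=\alpha_j$, where $j$ is the largest index with $\bar T_j\le k$. Write $a_{[k]}$ for the true amplitude in slot $k$. Both $a_{[k]}$ and $\hat a_k$ are determined before slot $k$, and $\hat a_k=\bar a$ whenever $a_{[k]}=\bar a$.

**Lemma 2.** *For small $\kappa$, we always have $|a_{[k]}-\hat a_k|\le c_0$. There are weights $\pi(\omega)\le1$ with $\sum_\omega\pi(\omega)\le2$, and a constant $K_2$ independent of $A$, such that always*

$$\log\frac1{\pi(\omega)}+K_0\sum_k(a_{[k]}-\hat a_k)^2\le K_2n_c+c_1\sum_k\gamma(a_{[k]})^2.\tag{10}$$

*Proof.* Call epoch $j$ *pending* at time $k$ if $T_j\le k<\bar T_j$. An epoch is pending for fewer than $\kappa/\gamma_j^2$ slots, and only if $\gamma_j^2<\kappa$.

Suppose that $\hat a_k$ comes from epoch $j'$ and the current epoch is $j>j'$. Then all of $j'+1,\dots,j$ are pending. Hence all of $\alpha_{j'},\dots,\alpha_j$ have scale less than $1$. The amplitude can change wells only through their common endpoint, which has scale $1$. So these amplitudes lie in one well, and

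$$(a_{[k]}-\hat a_k)^2\le K\max_{j''\text{ pending}}\gamma_{j''}^2\le K\kappa .$$

Summing the first inequality over $k$ gives $\sum_k(a_{[k]}-\hat a_k)^2\le K\kappa n_c$. Choose $\kappa$ with $K\kappa\le c_0^2$.

The record is determined by the $\alpha_j$ and the integers $\nu_j=\bar T_j/L_j-\lceil\bar T_{j-1}/L_j\rceil$. Since $1/L_j\le16\gamma_{j-1}^2/\kappa$,

$$|\nu_j|\le1+\frac{|T_j-\bar T_{j-1}|}{L_j}\le17+\frac{16}{\kappa}\gamma_{j-1}^2(T_j-T_{j-1}).$$

Put $\pi(\omega)=\prod_{j=1}^{n_c}\exp(-K_3-c_1\kappa|\nu_j|/16)$, where $K_3$ satisfies $20e^{-K_3}\sum_{\nu\in\mathbb Z}e^{-c_1\kappa|\nu|/16}\le1/2$. The total weight is at most $2$, and (10) follows. ∎

The decoder chooses the message that maximizes

$$q(\mu)=\sum_\omega\pi(\omega)\prod_k\bar f_{\hat a_k(\omega)}(\xi_k(\mu),W_k).$$

### E. Error Analysis

Suppose that message $1$ is sent. With $\omega$ the true record, put

$$\Gamma=\log\frac1{\pi(\omega)}-\sum_k\log\bar f_{\hat a_k}(\xi_k(1),W_k),$$

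so that $q(1)\ge e^{-\Gamma}$. The other codewords are independent of the output and of $q(1)$. By (5), their metrics have conditional mean at most $2e<6$. Markov's inequality and the union bound give

$$\varepsilon^*(n,M)\le6\,\mathbb E\min(1,Me^{\Gamma}).\tag{11}$$

To bound this, we use a potential. Let $t^\pm=\theta(a)\pm u(a)$, except that $t^-=0$ when $a=\bar a$. These numbers lie in $[0,1]$. Let $\theta_e$ be the price at the lower end of $e$, and define

$$\mathcal L=\exp\Big(-\sum_{e\text{ below }a}\theta_eb_e-\sum_i\theta_iH_i\Big)\big(e^{-t^+z}+e^{-t^-z}\big).$$

We follow $\mathcal L$ through the three steps.

*Sending.* Each of the two terms of $\mathcal L$ is multiplied by $e^{-tZ-(t-\theta_i)v}$, with $t=t^\pm$. We have $|t-\theta_i|+|r(a)-r_i|\le K\gamma(a)$ and $|v|\le KA\beta^m$. Apply (8), and absorb the cross terms by the arithmetic-geometric mean inequality. This shows that $\mathcal L$, multiplied by $e^{U_k}$, does not increase in conditional mean, where

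$$U_k=-(\rho+\eta)\log\bar f_{\hat a_k}+g+\eta r_i+c_1\gamma(a_{[k]})^2-K_0(a_{[k]}-\hat a_k)^2-K\big(\eta^2+\beta^{2m}+\tfrac1n\big).$$

Here $|\eta|\le c_0$ is arbitrary but fixed, and $K$ may depend on $A$.

*Switching.* Consider a move from $a$ to $a'$ across $e$. The old balance is $z=\pm b_e+z'$, where $z'$ is the new balance, $|z'|\le\Lambda$ and $|z|\ge b_e$. Before the move, the last factor of $\mathcal L$ is at least $e^{-\theta(a)z+u(a)b_e}$. After it, that factor is at most $2e^{-\theta(a')z'+K\gamma_e\Lambda}$. The first factor is multiplied by $e^{\mp\theta_eb_e}$. By (7), $\log\mathcal L$ increases by at most

$$\log2+|\Delta\theta_e|(b_e+\Lambda)+K\gamma_e\Lambda-u(a)b_e\ \le\ \log2+K\gamma_e\Lambda-2K_1(1-\beta)A(1+\gamma_e\Lambda).$$

This $K$ does not depend on $A$. Fix $A$ so large that the right side is at most $-K_2$.

*Regridding.* The amounts moved are $O(b(\beta^m))$, they sum to zero, and each is priced within $O(\beta^m)$ of $\theta_i$. So $\log\mathcal L$ changes by at most $K\beta^mb(\beta^m)$. By (9), this is at most $KN\beta^{2m}$. In total, the regrids contribute at most $K\Sigma$, and there are at most $\Sigma$ of them.

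Let $S_k$ be the number of switches up to slot $k$, and let $\mathcal R_k\le K\Sigma$ be the sum of the regrid bounds so far. We have shown that

$$\mathcal L_k\exp\Big(K_2S_k-\mathcal R_k+\sum_{j\le k}U_j\Big)$$

is a supermartingale. It starts below $2e^\Lambda$. Now use (10), together with $n_c\le S_n+\Sigma$ and $\rho+\eta\le1$. If $n_i$ is the number of slots spent in well $i$, we obtain

$$\mathbb E\Big[\mathcal L_n\exp\Big((\rho+\eta)\Gamma+ng+\eta\sum_in_ir_i\Big)\Big]\le e^{K(\Lambda+\Sigma+n\eta^2)}.\tag{12}$$

Finally, let $m_i$ be the last depth of well $i$. We sum the sizes of the cells and reserves. Either $z$ is below the next cell size, or $a=\bar a$ and $t^-=0$. Hence

$$\log\mathcal L_n\ge-K\sum_i(m_i\Lambda+\beta^{-m_i}).\tag{13}$$

### F. Choice of Schedules

*One well.* Use depths that decrease to $m_0$, with lengths $N_m=\lceil\beta^{-2m}(1+\Lambda\beta^m)\rceil$. Start from the largest depth for which the total length is at most $n$, and add the remaining slots to the first stage. This multiplies its length by at most $5$.

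There are $O(\log n)$ stages, so $\Sigma\le K\sum_m(1+\Lambda\beta^m)=O(\log n)$. Also $\log\mathcal L_n\ge-K\Lambda$ by (13). Apply (11) and (12) with $\eta=0$ and $\min(1,x)\le x^\rho$. For every $M$,

$$\varepsilon^*(n,M)\le n^KM^\rho e^{-ng}.\tag{14}$$

Taking $g=G-\delta$ gives the lower bound in part 1. Taking $g=G$ gives the lower bound in part 2.

*Two wells.* Let $R=\lambda r_1+(1-\lambda)r_2$ be interior to a simple segment, and let $|\log M-nR|\le\sqrt n$. Put $n_1^*=\lfloor\lambda n\rfloor$ and $n_2^*=n-n_1^*$. Let $m_*$ be the least integer with $\beta^{-m_*}\ge n^{1/5}$, and put

$$N_m=\lceil n^{3/10}\beta^{-3m/2}\rceil,\qquad m\ge m_*.$$

In well $i$, let the depths decrease to $m_*$, so that the stage of depth $m_*$ ends after $n_i^*$ slots in that well. As before, the first stage absorbs the remainder. Afterwards let the depths increase, until the total length is at least $n$.

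All depths used satisfy $\beta^{-m}=O(n^{7/15})$. Thus $N_m\beta^{2m}\ge cn^{1/15}$, and (9) holds. Moreover,

$$\Sigma\le K\sum_{m\ge m_*}n^{3/10}\beta^{m/2}=O(n^{1/5}).$$

Let $x=|n_1-n_1^*|\,n^{-3/5}=|n_2-n_2^*|\,n^{-3/5}$. If $m_i\ge m_*+2$, a whole stage of depth $m_i-1$ separates $n_i$ from $n_i^*$, so $N_{m_i-1}\le xn^{3/5}$. Therefore (13) gives

$$-\log\mathcal L_n\le Kn^{1/5}(1+x^{2/3}).$$

For each outcome, take $\eta=\pm n^{-2/5}$ with the sign of $\sum_in_ir_i-\log M$. Then

$$\eta\Big(\sum_in_ir_i-\log M\Big)\ge(r_2-r_1)\,x\,n^{1/5}-2n^{1/10}.$$

Since $Kx^{2/3}-(r_2-r_1)x$ is bounded above,

$$\min(1,Me^\Gamma)\le(Me^\Gamma)^{\rho+\eta}\le M^\rho e^{-nG+Kn^{1/5}}\cdot\mathcal L_n\exp\Big((\rho+\eta)\Gamma+nG+\eta\sum_in_ir_i\Big).$$

Bound the last product by its sum over the two fixed values of $\eta$, and apply (12) to each term. As $n\eta^2=n^{1/5}$, we obtain

$$\varepsilon^*(n,M)\le M^\rho e^{-nG+Kn^{1/5}}.\tag{15}$$

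This is the lower bound in part 3.

### G. Harvest Known in Advance

Let the segment be simple. Use the same codebook and one fixed grid, whose depth in both wells is the least $m$ with $\beta^{2m}\le1/n$. List its points as $0=\alpha_0<\dots<\alpha_J=\bar a$, where $J=O(\log n)$.

Let $S^j_k$ be the sum of the first $k$ values of $Z$ when the codeword is sent at constant amplitude $\alpha_j$. Let $T_j$ be the first minimizer of $S^j_k$ over $0\le k\le n$. Since $S^j_k-S^{j+1}_k$ is nondecreasing in $k$, we have $0=T_0\le\dots\le T_J$.

On $(T_j,T_{j+1}]$, use $\alpha_j$ up to a time $T_j'$, and $\alpha_{j+1}$ afterwards. The sum of $Z$ over this interval is nonnegative if $T_j'=T_{j+1}$, and nonpositive if $T_j'=T_j$. It changes by at most $\Lambda$ when $T_j'$ moves by one. So we can choose $T_j'$ to make it lie in $[0,\Lambda]$.

The partial sums within the interval are nonnegative. Up to $T_j'$ this holds because $T_j$ minimizes $S^j$. After $T_j'$ they are at least the full sum, because $T_{j+1}$ minimizes $S^{j+1}$. After $T_J$, use $\bar a$; the partial sums are again nonnegative. Hence the code is feasible.

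The decoder gives weight $(n+1)^{-2J}$ to each tuple $\omega=(T_j,T_j')_j$ and uses its exact amplitudes, so (11) still holds. Fix $\omega$. Put $t_k=\theta(\alpha_j)$ on $(T_j,T_{j+1}]$, and $t_k=0$ after $T_J$. On the event that $\omega$ is used, $\sum_kt_kZ_k\le J\Lambda$. By (7), inequality (8) applies in every slot. With the amplitudes frozen at those of $\omega$, the slots are independent. Therefore

$$\mathbb E\Big[1\{\omega\text{ is used}\}\prod_k\bar f^{-\rho}\Big]\le e^{J\Lambda}\prod_k\mathbb E\big[\bar f^{-\rho}e^{-t_kZ_k}\big]\le e^{J\Lambda-nG+K}.$$

Summing over $\omega$ shows that, with advance knowledge,

$$\varepsilon^*(n,M)\le M^\rho e^{-nG+K\log^2n}.\tag{16}$$

This is the lower bound in part 4.

## IV. Proof of Theorem 1: Converse

Fix a code with $|\log M-nR|\le\sqrt n$. Its decoding regions may depend on the harvest $y=(y_1,\dots,y_n)$.

### A. A Bound for One Codeword

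Let $\sigma=(\sigma_1,\dots,\sigma_n)$ have entries in a fixed compact subset of $(1,\infty)$. Put $\mathsf Q_\sigma=\prod_k\mathcal N(0;\sigma_k)$. For an input $x$, put

$$\Psi_{\sigma,x}(\tau)=\sum_k\big[h(\tau,\sigma_k)+\theta(\tau,\sigma_k)x_k^2\big].$$

**Lemma 3.** *Suppose that, for each value $s$, the mean of $x_k^2$ over $\{k:\sigma_k=s\}$ is at most a fixed constant. Let $t\ge nR/2$, and let $\mathcal D$ satisfy $\mathsf Q_\sigma(\mathcal D)\le e^{-t}/\sqrt n$. Then, for a constant $\bar\rho\ge\rho$,*

$$\mathsf W^n(\mathcal D^c|x)\ge\frac c{\sqrt n}\exp\Big(-\max_{0\le\tau\le\bar\rho}[\Psi_{\sigma,x}(\tau)-\tau t]\Big).$$

*Proof.* Rotate the coordinates within each set $\{k:\sigma_k=s\}$ so that all $x_k^2$ are bounded. This preserves the noise law, $\mathsf Q_\sigma$ and $\Psi=\Psi_{\sigma,x}$. Since $\Psi'(\tau)\le Kn/(1+\tau)$, the maximizer $\tau\ge0$ of $\Psi(\tau)-\tau t$ is bounded.

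Let $\mathsf V=\prod_k\mathsf V_{\tau,\sigma_k}(\cdot|x_k)$ and $\imath=\log(\mathsf V/\mathsf Q_\sigma)$. Under $\mathsf V$, the variable $\imath$ is a sum of $n$ independent quadratics in standard normals. Direct computation shows that its mean is $\Psi'(\tau)$. The summands have variances at least $\frac12\big(\frac{\sigma_k-1}{\sigma_k+\tau}\big)^2$ and bounded third absolute moments. By the Berry–Esseen theorem, the distribution function of $\imath$ is within $K/\sqrt n$ of the normal one with the same mean and variance. Also,

$$\mathsf V(\mathcal D\cap\{\imath\le t\})\le e^t\mathsf Q_\sigma(\mathcal D)\le1/\sqrt n .$$

If $\tau>0$, then $\Psi'(\tau)=t$. So $\mathsf V(t-K'\le\imath\le t)\ge2/\sqrt n$ for a suitable constant $K'$. By (2), $\mathsf W^n=\mathsf Ve^{\tau\imath-\Psi(\tau)}$. Hence $\mathsf W^n(\mathcal D^c|x)\ge n^{-1/2}e^{\tau(t-K')-\Psi(\tau)}$.

If $\tau=0$, then $\mathsf V=\mathsf W^n$ and $\Psi'(0)\le t$. So $\mathsf W^n(\mathcal D^c|x)\ge1/3-1/\sqrt n$. ∎

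### B. A Weak Harvest Followed by a Strong One

Let $s_1\le s_2$ be the extreme phases, with prices $\theta_1\ge\theta_2$, powers $p_1\le p_2$ and rates $r_1\le r_2$. Write $R=\lambda r_1+(1-\lambda)r_2$, with $\lambda=1$ if $s_1=s_2$.

Given a time $T$, let $\sigma^T$ equal $s_1$ up to time $T$ and $s_2$ afterwards. Let $\mathbb P_T$ be the law under which the message is uniform and the $Y_k$ are independent, tilted by $e^{-\theta_1Y}$ up to time $T$ and by $e^{-\theta_2Y}$ afterwards. By (4), the tilted means are $p_1$ and $p_2$. The tilted laws have exponential moments.

Let $\bar\Psi_T(\tau)$ be $\Psi_{\sigma^T,x}(\tau)$ with each $x_k^2$ replaced by $y_k$. For every feasible input,

$$\Psi_{\sigma^T,x}(\tau)=\bar\Psi_T(\tau)-\big(\theta(\tau,s_1)-\theta(\tau,s_2)\big)B_T-\theta(\tau,s_2)B_n\ \le\ \bar\Psi_T(\tau).\tag{17}$$

If $\mathbb P$ is the true law, then

$$e^{-\bar\Psi_T(\rho)}\,d\mathbb P=e^{-nG(\rho)}\,d\mathbb P_T.\tag{18}$$

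Let $\sqrt n\le d=o(n)$. Call $y$ *typical* if its sums up to $T$ and after $T$ are within $d$ of $Tp_1$ and $(n-T)p_2$, respectively.

**Lemma 4.** *Let $|T-\lambda n|\le d+1$ and $|t-nR|\le d$. Suppose that, on an event of $\mathbb P_T$-probability at least $q$, the following hold:*

- *the harvest is typical;*
- *the transmitted input and its decoding region satisfy the hypotheses of Lemma 3 for some $\sigma$;*
- *$\Psi_{\sigma,x}(\tau)\le\bar\Psi_T(\tau)-\Delta+Kd|\tau-\rho|$ for $0\le\tau\le\bar\rho$.*

*Then the error probability is at least $cq\,n^{-1/2}\exp(-nG(\rho)+\rho t+\Delta-K'd^2/n)$, for a constant $K'$.*

*Proof.* By (1) and typicality, $\bar\Psi_T'(\rho)=Tr_1+(n-T)r_2+O(d)=t+O(d)$. Also $\bar\Psi_T''\le-cn$ on $[0,\bar\rho]$. Hence

$$\Psi_{\sigma,x}(\tau)-\tau t\le\bar\Psi_T(\rho)-\rho t-\Delta+Kd|\tau-\rho|-cn(\tau-\rho)^2 .$$

The last two terms sum to at most $K'd^2/n$. Apply Lemma 3, and integrate over the event using (18). ∎

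We will always choose $\sigma$ as a function of $y$ alone. The decoding regions are disjoint for each $y$. So, for any $L$, at most a fraction $1/L$ of the messages have $\mathsf Q_\sigma(\mathcal D)>L/M$.

### C. A Bound for All Rates

Take $T=\lfloor\lambda n\rfloor$, $\sigma=\sigma^T$ and $t=\log(M/(2\sqrt n))$. Let $d$ be a large constant multiple of $\sqrt n$. By Chebyshev's inequality, $y$ is typical with probability at least $1/2$. The total energy is then $O(n)$, and each value of $\sigma$ that occurs does so in at least $cn$ slots. So the energy hypothesis of Lemma 3 holds.

By (17), Lemma 4 applies with $q=1/4$ and $\Delta=0$. This gives

$$\varepsilon^*(n,M)\ge c\,n^{-(1+\rho)/2}M^\rho e^{-nG(\rho)}.\tag{19}$$

We have not used the causality of the encoder. Thus (19) proves the upper bounds in parts 1, 2 and 4.

### D. Rates Inside a Segment

Now let $s_1<s_2$ and $0<\lambda<1$. Then $Y$ is not constant, since otherwise (4) would have only one solution. Let $\nu>0$ be one quarter of the standard deviation of $Y$ under the tilt $\theta_1$. For a small $\delta>0$, put

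$$J=\lfloor\delta n^{1/5}\rfloor,\qquad d=J^3,\qquad t=\log M-\tfrac52\log n,\qquad T_j=\lfloor\lambda n\rfloor+jJ^2\quad(0\le j\le J).$$

The constants below do not depend on $\delta$. By Chernoff's bound, an atypical harvest has probability at most $n^{-2}$ under each $\mathbb P_{T_j}$. The condition $\mathsf Q_\sigma(\mathcal D)\le e^{-t}/\sqrt n$ fails with probability at most $n^{-2}$.

Since the encoder is causal, $B_{T_j}$ has the same law under $\mathbb P_{T_j}$ as under $\mathbb P_{T_J}$. Hence one of the following two cases occurs.

*Case 1: for some $j$, $\mathbb P_{T_j}(B_{T_j}>\nu J)>1/(2J+2)$.* Take $T=T_j$ and $\sigma=\sigma^T$. On $[0,\bar\rho]$ we have

$$\theta(\tau,s_1)-\theta(\tau,s_2)\ge c\tau\ge c\rho-c|\tau-\rho|.$$

By (17), Lemma 4 applies with $q=1/n$ and $\Delta=cJ$.

*Case 2: with $\mathbb P_{T_J}$-probability at least $1/2$, $B_{T_j}\le\nu J$ for all $j$.* Take $T=T_J$. Call a block $(T_{j-1},T_j]$ *poor* if its harvest is at most $J^2p_1-2\nu J$. By the central limit theorem, the probability that a block is poor tends to $Pr(\mathcal N(0;1)\le-1/2)>0.3$. The blocks are independent, so with probability tending to $1$ at least $J/4$ of them are poor.

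When all $B_{T_j}\le\nu J$, the energy $\mathcal E$ spent in a poor block is at most $J^2p_1-\nu J$. Obtain $\sigma$ from $\sigma^T$ by lowering the value on the poor blocks from $s_1$ to

$$s_3=s_1-\frac{\nu}{2(1+\rho)J}.$$

The mean energy on these blocks is at most $p_1$, so the energy hypothesis of Lemma 3 still holds.

We have $0\le\partial_\tau p\le1$ and $\partial_sp(\rho,s)\le1+\rho$. So for $s\in[s_3,s_1]$,

$$J^2p(\tau,s)-\mathcal E\ge\nu J/2-J^2|\tau-\rho| .$$

By (1), the change of $\sigma$ on one poor block lowers $\Psi(\tau)$ by

$$\int_{s_3}^{s_1}\frac{\tau}{2(s+\tau)^2}\big(J^2p(\tau,s)-\mathcal E\big)\,ds\ \ge\ c\tau-KJ|\tau-\rho|\ \ge\ c\rho-K'J|\tau-\rho| .$$

Sum over the poor blocks and use (17). This gives

$$\Psi_{\sigma,x}(\tau)\le\bar\Psi_T(\tau)-cJ+KJ^2|\tau-\rho|.$$

Since $J^2\le d$, Lemma 4 again applies with $q=1/n$ and $\Delta=cJ$.

In both cases $\Delta-K'd^2/n\ge(c\delta/2-K'\delta^6)n^{1/5}$. The coefficient is positive for small $\delta$, and the powers of $n$ are negligible. Hence

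$$\varepsilon^*(n,M)\ge M^\rho e^{-nG(\rho)+cn^{1/5}}.\tag{20}$$

This is the upper bound in part 3, and it completes the proof of Theorem 1. ∎

## V. Proof of Proposition 1

Use $\theta$ as the parameter in place of $s$. Up to a term that depends only on $\rho$,

$$F=\psi(\theta)-\tfrac12\log(1-2\theta)-\tfrac\rho2\log\theta .$$

Thus

$$\theta\,\partial_\theta F=\phi(\theta)-\frac\rho2,\qquad\text{where}\quad\phi(\theta)=\frac{\theta}{1-2\theta}+\theta\psi'(\theta).$$

We have $\phi>\rho/2$ for all $\theta$ beyond the value corresponding to $s=1$. So we may minimize over all $\theta\in(0,1/2)$. A phase satisfies $\phi(\theta)=\rho/2$, and it is simple exactly when $\phi'(\theta)\ne0$.

*Part 1.* The function $\phi'$ is analytic on $(0,1/2)$ and positive near $1/2$. It is also positive near $0$, since $\theta\psi''(\theta)\to0$ by dominated convergence. So it has finitely many zeros, and only finitely many pairs $(\rho,s)$ are non-simple phases.

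Let $\theta$ and $\theta'$ be phases of $\rho<\rho'$. Adding their optimality inequalities gives $\theta\le\theta'$. Hence the open price intervals spanned by different segments are disjoint. Each contains a zero of $\phi'$ by Rolle's theorem. So there are finitely many segments, and finitely many endpoints. This proves the first claim.

For constant harvests $\theta\psi'(\theta)=P\theta$. For gamma harvests it has the form $k\theta/(k'+\theta)$. In both cases $\phi'>0$ everywhere.

*Part 2.* If $Y\in\{0,y_0\}$, then $\psi'(\theta)=y_0/(1+qe^{y_0\theta})$, where $q=Pr(Y=0)/Pr(Y=y_0)$. The equation $\phi=\rho/2$ becomes

$$\big((1+\rho)\theta-\rho/2\big)\big(1+qe^{y_0\theta}\big)+y_0\theta(1-2\theta)=0 .$$

The third derivative of the left side has exactly one real zero, and that zero is simple. So the left side has at most four zeros, counted with multiplicity.

Each phase is a zero of odd multiplicity, and there is a further zero between any two phases. Three phases, or two phases of which one is not simple, would need at least five zeros.

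*Part 3.* Write $\psi(\theta)=\psi_0(P\theta)$, where $\psi_0$ increases to $\ell$. From the definitions,

$$F\ge\rho r-\frac\rho2+\psi_0(P\theta),\qquad\theta=\frac{\rho\,e^{-2r}}{2(1+\rho)}.\tag{21}$$

Also $G(\rho)\le\min(\ell,\rho C)$, which gives $E(xC)\le(1-x)\ell$.

Take $\rho=\ell/C$ and any $\epsilon>0$. If $r\le(1-\epsilon)C$, then $P\theta\to\infty$. Otherwise $\rho r\ge(1-\epsilon)\ell$. So (21) gives $G(\ell/C)\to\ell$, and therefore $E(xC)\to(1-x)\ell$.

Now let $\rho=\rho(xC)$. Then $E(xC)/C\le\rho\le\ell/(xC)$, so $\rho=\Theta(1/\log P)$. In particular, $xC>R_{cr}$ for large $P$.

Put $\chi(z)=z\psi_0'(z)$, which is continuous and positive for $z>0$. Every phase has $\chi(P\theta)\le\rho/2\to0$. So along any sequence of phases we may pass to a subsequence with $P\theta\to0$ or $P\theta\to\infty$.

- If $P\theta\to0$, then (21) gives $r=(1-o(1))C$.
- If $P\theta\to\infty$, then (21) and $G\le\ell$ give $\rho r\to0$. Hence $r=o(C)$ and $\theta=P^{-o(1)}$.

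No phase has rate $xC$ for large $P$. So $xC$ is interior to a segment with the stated endpoints.

Finally, $\theta\phi'(\theta)\ge\theta+z\chi'(z)$ with $z=P\theta$. We have $\chi'(z)\to1$ as $z\to0$. The moment assumption gives

$$|z\chi'(z)|\le e^{\ell}\,\mathbb E\big[(zY_0+z^2Y_0^2)e^{-zY_0}\big]\le Kz^{-\delta}.$$

Hence, for some constant $z_0>0$ and all large $P$, we have $\phi'>0$ on the two intervals $\{P\theta\le z_0\}$ and $\{\theta\ge P^{-\delta/(2+2\delta)}\}$. All phases lie in these intervals. Each interval contains at most one phase, and that phase is simple. ∎

## VI. Concluding Remarks

Above the critical rate, and apart from finitely many rates, the optimal error probability of an energy harvesting AWGN channel is within a polynomial factor of $e^{-nE(R)}$ exactly when $R$ is not inside a straight segment of $E$. Inside a simple segment the backoff is $\Theta(n^{1/5})$. Telling the receiver the harvest does not remove it, whereas telling the transmitter in advance reduces it to $O(\log^2n)$.

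We have not determined the constant multiplying $n^{1/5}$, or the power of $n$ at regular rates, and the constants in our code are not optimized. On segments that are not simple, we have shown only that the backoff lies between $cn^{1/5}$ and $o(n)$. The finitely many exceptional rates, and the rates below $R_{cr}$, also remain open.
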